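# Nonparametric M-Estimation for Functional Spatial Data with a Long-Memory Gaussian Component

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the asymptotic normality of kernel M-estimators of functional regression to spatial data that need not be mixing. The observation at a site may be any measurable function of two independent fields. The first satisfies polynomial mixing and local dependence conditions. The second is Gaussian and infinite-dimensional, with pairwise canonical correlations that are bounded away from one and are $O(1/\log(\text{distance}))$. Let $n$ be the number of sites, $\phi$ the small ball probability and $\bar\rho$ the average canonical correlation. For bounded monotone scores, under the usual kernel, smoothness and undersmoothing conditions, the estimator has the same normal limit as for independent data whenever $n\phi\to\infty$ and $n\phi\log(1/\phi)\bar\rho\to0$. The sampling region is arbitrary. We construct stationary fields for which the last condition is also necessary. For a Lipschitz regression on curves with the Wiener marginal law, correlations of order $\log^{-2}(\text{distance})$ suffice, and the exponent 2 cannot be lowered.

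**Keywords:** Asymptotic normality, functional data, random field, long memory, robust regression, normal comparison inequality, hypercontractivity.

## 1. Introduction

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be random pairs with the law of $(X,Y)$, where $Y$ is real and $X$ lies in a semi-metric space $(\mathcal F,d)$. Given a curve $x\in\mathcal F$ and a score function $\psi=\psi_x$, the robust regression $\theta=\theta_x$ is the root in $t$ of
$$\Psi(x,t)=0,\qquad\text{where }\ \Psi(x',t)=\mathbb E[\psi(Y,t)\mid X=x'].$$
We study the law of its kernel estimator, built from $n$ sites with bandwidth $h$. Write $\phi=\mathbb P(d(x,X)<h)$.

Attouch *et al.* (2009, 2010) proved asymptotic normality for independent curves and for mixing time series. Attouch, Chouaf and Laksaci (2012), hereafter ACL, proved it for polynomially mixing fields. Their theorem excludes long memory, and it requires $n\phi^{1+2N}\to\infty$. Together with undersmoothing, this requirement rules out every regressor whose small ball probability decays faster than all powers of $h$, including Brownian motion.

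Much is known for related estimators under short-range dependence. El Machkouri (2011) obtained the minimal bandwidth condition for density estimation on mixing fields. Kuffner *et al.* (2019) bounded the error of the normal approximation for mixing sequences. Roy *et al.* (2026) treated infinite-dimensional covariates with a moment contraction condition in place of mixing.

Under long memory, kernel estimators can still behave as for independent data if the bandwidth is small, while large bandwidths give other limits. For this dichotomy in finite-dimensional Gaussian models, see Csörgő and Mielniczuk (1995, 1999), Ho (1996) and Hidalgo (1997). Wu and Mielniczuk (2002) treated linear processes, and Robinson (2011) treated spatial regression with linear errors. These results rely on densities of the regressors. For functional regressors with long memory, Benhenni *et al.* (2008) studied consistency and Wang (2020) studied nearest neighbour estimators. We know of no result that covers arbitrary measurable functions of an infinite-dimensional Gaussian field under conditions on pairs of sites alone.

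This paper gives such a result. We let the data depend both on a mixing field and on a Gaussian field with average canonical correlation $\bar\rho$. Under the hypotheses of Section 3, the conclusion of ACL holds if
$$n\phi\to\infty\qquad\text{and}\qquad n\phi\,\log(1/\phi)\,\bar\rho\to0 .$$
The second condition, including its logarithm, cannot be weakened within this class of fields.

The main tool is Lemma 1, a version of the normal comparison inequality of Berman (1964) in which half-lines are replaced by arbitrary sets in any dimension. Its proof combines the interpolation method of Slepian (1962), the hypercontractivity of Nelson (1973), and the $L^q$ energy identity of Littlewood–Paley theory (Stein, 1970). Combining semigroup interpolation with hypercontractivity is a familiar device for variance bounds (Cordero-Erausquin and Ledoux, 2012). The mixing component is handled by a known telescoping argument (Dedecker, 1998; El Machkouri, 2011).

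Section 2 defines the estimator and the model. Section 3 gives the hypotheses and the theorems. Section 4 presents applications and special cases. The remaining proofs are in the appendix.

## 2. The Spatial Estimate

The field is observed on a set $\mathcal I\subset\mathbb Z^N$ of $n$ sites, of any shape. For a kernel $K$, put
$$K_{\mathbf i}=K\big(h^{-1}d(x,X_{\mathbf i})\big),\qquad S(t)=\sum_{\mathbf i\in\mathcal I}K_{\mathbf i}\,\psi(Y_{\mathbf i},t),\qquad \widehat\theta=\inf\{t:S(t)\ge0\}\in[-\infty,\infty].$$
The score is nondecreasing in $t$. Thus $\widehat\theta$ is the root of $S$ whenever that root is unique, and in all cases
$$\{\widehat\theta<t\}\subset\{S(t)\ge0\}\subset\{\widehat\theta\le t\}.\tag{2.1}$$

We assume that
$$Z_{\mathbf i}=F(\eta_{\mathbf i},G_{\mathbf i}),\tag{2.2}$$
where $F$ is measurable and the fields $\eta$ and $G$ are independent. The $\eta_{\mathbf i}$ are identically distributed, with values in any measurable space. Each $G_{\mathbf i}$ is a sequence of independent standard normal variables, and the whole family $(G_{\mathbf i})$ is jointly Gaussian. Every Gaussian element of a separable Banach space is a measurable function of such a sequence. Stationarity is not required.

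Let $\|\cdot\|$ be the maximum norm on $\mathbb Z^N$, and let $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The dependence of $\eta$ is measured by
$$\varphi(r)=\sup_{\mathbf i}\alpha\big(\sigma(\eta_{\mathbf i}),\sigma(\eta_{\mathbf j}:\|\mathbf j-\mathbf i\|\ge r)\big).$$
The dependence of $G$ is measured by the canonical correlations and their average,
$$\rho_{\mathbf{ij}}=\sup_{u,v}\big|\mathbb E[\langle u,G_{\mathbf i}\rangle\langle v,G_{\mathbf j}\rangle]\big|,\qquad \bar\rho=\frac1{n^2}\sum_{\mathbf i\ne\mathbf j\in\mathcal I}\rho_{\mathbf{ij}},$$
where $u,v$ range over finitely supported unit vectors of $\ell^2$.

## 3. Notations and Hypotheses

Limits are taken along any sequence of pairs $(\mathcal I,h)$. The positive constants $c$ and $C$ do not depend on $(\mathcal I,h)$ and may change from line to line. Put
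$$B=\{x':d(x,x')<h\},\qquad\phi_x(r)=\mathbb P(d(x,X)<r),\qquad\phi=\phi_x(h),$$
$$k=n\phi,\qquad \ell=\log(1/\phi),\qquad \Delta=k\ell\bar\rho,$$
$$\mu_j=\mathbb EK_{\mathbf i}^j,\qquad p_{\mathbf i}=\mathbb P(X_{\mathbf i}\in B\mid\eta_{\mathbf i}),\qquad\Lambda(x',t)=\mathbb E[\psi^2(Y,t)\mid X=x'].$$

**(H1)** $\phi_x(r)>0$ for $r>0$, and $\phi_x(r)\to0$ as $r\to0$. The kernel takes values in $[0,1]$ and vanishes on $[1,\infty)$, and $\mu_2\ge c\phi$.

**(H2)** For some $a\ge1$ and $\gamma>(a+1)N$, we have $\varphi(r)\le Cr^{-\gamma}$ and $\sup_{\mathbf i\ne\mathbf j}\mathbb E[p_{\mathbf i}p_{\mathbf j}]\le C\phi^{1+1/a}$.

**(H3)** For some $\rho_0<1$ and all $\mathbf i\ne\mathbf j$, we have $\rho_{\mathbf{ij}}\le\min\{\rho_0,\ C/\log(1+\|\mathbf i-\mathbf j\|)\}$.

**(H4)** $\psi(y,t)$ is measurable and nondecreasing in $t$, and $|\psi|\le1$.

**(H5)** $\Psi(x,\cdot)$ vanishes at $\theta$ and has a derivative $\Gamma>0$ there. For some $b>0$ and all $(x',t)$ near $(x,\theta)$, we have $|\Psi(x',t)-\Psi(x,t)|\le Cd(x,x')^b$. The function $\Lambda$ is continuous at $(x,\theta)$, and $\lambda=\Lambda(x,\theta)>0$.

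**(H6)** $k\to\infty$ and $kh^{2b}\to0$.

These hypotheses imply $\phi\to0$, so we assume $\ell\ge1$ throughout.

*Remarks on the assumptions:* The bound on $\mu_2$ holds if $K$ is bounded away from zero on $[0,1)$. It also holds if $\mu_j/\phi\to\beta_j>0$, as in ACL. Condition (H2) is automatic when the $\eta_{\mathbf i}$ are independent, and in particular when $\eta$ is absent. Only correlations between pairs of sites are then restricted, and the joint covariance of $G$ may be singular. The bounds by one in (H1) and (H4) are normalizations. Huber's score and quantile scores are allowed.

**Theorem 1.** *Assume (2.2) and (H1)–(H6), and put $\tau^2=\lambda\mu_2/(n\Gamma^2\mu_1^2)$. If*
$$\Delta=n\phi\log(1/\phi)\,\bar\rho\longrightarrow0,\tag{3.1}$$
*then*
$$\tau^{-1}(\widehat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{3.2}$$
*Suppose in addition that, near $(x,\theta)$,*
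$$|\Psi(x,t)-\Gamma(t-\theta)|\le C(t-\theta)^2,\qquad|\Lambda(x',t)-\lambda|\le C\big(d(x,x')^b+|t-\theta|\big).\tag{3.3}$$
*Then, with $\Phi$ the standard normal distribution function and $\epsilon>0$ depending only on $N,a,\gamma,\rho_0$,*
$$\sup_y\big|\mathbb P(\widehat\theta\le\theta+y\tau)-\Phi(y)\big|=O\big(k^{-1/2}+k^{1/2}h^b+(\Delta+\phi^\epsilon)^{1/3}\big).\tag{3.4}$$

**Proof:** We use Lemmas 2 and 3 below. For $y\in\mathbb R$, put
$$\xi_{\mathbf i}=K_{\mathbf i}\psi(Y_{\mathbf i},\theta+y\tau),\qquad z(y)=\sqrt n\,\mathbb E\xi_{\mathbf i}\big/\sqrt{\operatorname{Var}\xi_{\mathbf i}}.$$
By Lemma 3, eventually $\operatorname{Var}\xi_{\mathbf i}\ge c\phi$. Lemma 2 then gives
$$\big|\mathbb P(S(\theta+y\tau)\ge0)-\Phi(z(y))\big|\le C\big(k^{-1/2}+(\Delta+\phi^\epsilon)^{1/3}\big).\tag{3.5}$$
Since $z(y)\to y$, (3.2) follows from (2.1) and the continuity of $\Phi$.

Now assume (3.3) and put $\omega=k^{-1/2}+k^{1/2}h^b$. By Lemma 3, (3.5) is uniform over $|y|\le\omega^{-1/3}$. In that range $|z(y)-y|\le C\omega(1+y^2)\le1$ eventually, so
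$$|\Phi(z(y))-\Phi(y)|\le C\omega(1+y^2)\sup_{|v-y|\le1}\Phi'(v)\le C\omega .$$
Larger $|y|$ are covered by the monotonicity of $S$ and the bound $\Phi(-\omega^{-1/3})\le C\omega$. Another use of (2.1) gives (3.4). □

The first lemma is the basis of the second. It needs none of the hypotheses (H1)–(H6).

**Lemma 1.** *Let $G_1,\dots,G_n$ be jointly Gaussian sequences, each with independent standard normal coordinates, and let $\rho_{jl}$ be their canonical correlations. Let $f_1,\dots,f_n$ be complex Borel functions such that*
$$|f_j|\le1,\qquad|1-f_j|\le L,\qquad\mathbb E|1-f_j(G_j)|\le Lp_j,$$
*for some numbers $L>0$ and $p_j\in[0,1]$. Then*
$$\Big|\mathbb E\prod_jf_j(G_j)-\prod_j\mathbb Ef_j(G_j)\Big|\le16L^2\sum_{j<l}\rho_{jl}\,(p_jp_l)^{1/(1+\rho_{jl})}\log\frac{e^2}{p_jp_l},$$
*where a term with $p_jp_l=0$ is read as zero.*

**Lemma 2.** *Assume (2.2), (H2) and (H3). Let $\xi_{\mathbf i}=\xi(Z_{\mathbf i})$ be real, with $|\xi_{\mathbf i}|\le\mathbf 1\{X_{\mathbf i}\in B\}$, and let $U=\sum_{\mathbf i\in\mathcal I}\xi_{\mathbf i}$. There is $\epsilon=\epsilon(N,a,\gamma,\rho_0)>0$ such that, with $\delta=\Delta+\phi^\epsilon$ and uniformly in $\xi$,*
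$$\big|\mathbb Ee^{\mathrm iuU}-(\mathbb Ee^{\mathrm iu\xi_{\mathbf i}})^n\big|\le Cu^2k\delta\quad(u\in\mathbb R),\qquad\operatorname{Var}U\le Ck(1+\delta).\tag{3.6}$$
*If also $\operatorname{Var}\xi_{\mathbf i}\ge c\phi$, then*
$$\sup_y\Big|\mathbb P\Big(\frac{U-\mathbb EU}{\sqrt{n\operatorname{Var}\xi_{\mathbf i}}}\le y\Big)-\Phi(y)\Big|\le C(k^{-1/2}+\delta^{1/3}).\tag{3.7}$$

**Lemma 3.** *Assume (H1) and (H4)–(H6), and use the notation of the proof of Theorem 1. For each fixed $y$, we have $\operatorname{Var}\xi_{\mathbf i}\sim\lambda\mu_2$ and $z(y)\to y$. Under (3.3), uniformly over $|y|\le\omega^{-1/3}$, we have $\operatorname{Var}\xi_{\mathbf i}\sim\lambda\mu_2$ and $z(y)=y+O(\omega(1+y^2))$.*

The next theorem shows that (3.1) cannot be weakened, even when the marginal law of the curves is prescribed.

**Theorem 2.** *Let the following be given:*

* *a Borel law $P_X$ on a complete separable metric space $(\mathcal F,d)$, under which $d(x,\cdot)$ has a continuous distribution, and a nonincreasing kernel $K$, such that (H1) holds;*
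* *a score $\psi(y,t)=\psi_0(t-y)$, where $\psi_0\not\equiv0$ is odd, nondecreasing, Lipschitz and bounded by one;*
* *a stationary real Gaussian field $(g_{\mathbf i})$ with standard marginals, whose correlations $\rho_{\mathbf{ij}}$ are nonnegative and satisfy (H3).*

*Then there is a stationary field $Z_{\mathbf i}=F(\eta_{\mathbf i},g_{\mathbf i})$, with i.i.d. $\eta_{\mathbf i}$ and marginal law $P_X\otimes\mathcal N(0,1)$, that satisfies (H1)–(H5) for every $b>0$ and has the following property. Along any sequence $(\mathcal I,h)$ satisfying (H6) and*
$$\min_{\mathbf i\ne\mathbf j\in\mathcal I}\rho_{\mathbf{ij}}\ge c\bar\rho,\tag{3.8}$$
*the convergence (3.2) holds if and only if (3.1) holds.*

With $|\cdot|$ the Euclidean norm, two admissible families of correlations are
$$(1+|\mathbf i-\mathbf j|^2)^{-D/2}\quad(0<D<N),\qquad\big(1+\log(1+|\mathbf i-\mathbf j|^2)\big)^{-\nu}\quad(\nu\ge1).\tag{3.9}$$
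Both are completely monotone in $|\mathbf i-\mathbf j|^2$, hence positive definite. On cubes, the minimum in (3.8) and $\bar\rho$ are both of order $n^{-D/N}$ for the first family, and both of order $(\log n)^{-\nu}$ for the second.

## 4. Discussion

* *On long memory in infinite dimension:* For infinite-dimensional curves, undersmoothing keeps $k$ so small that very slow decay of the correlations is enough.

**Corollary 1.** *Assume (2.2) and (H1)–(H6). Then (3.2) holds, with no further condition on the bandwidth or the region, in each of these cases:*

*(i) $\phi_x(r)=O(r^p)$ as $r\to0$ for every $p$, and $\rho_{\mathbf{ij}}\le C\|\mathbf i-\mathbf j\|^{-D}$ for some $D>0$;*

*(ii) $\phi_x(r)\le\exp(-cr^{-s})$ for some $s>0$ and all small $r$, and $\rho_{\mathbf{ij}}\le C\log^{-\nu}(1+\|\mathbf i-\mathbf j\|)$ with $\nu=1+2b/s$.*

*For any marginal law as in Theorem 2 with $\log(1/\phi_x(r))\asymp r^{-s}$, statement (ii) fails for every smaller $\nu$.*

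**Proof:** Eventually $1\le k$ and $kh^{2b}\le1$, and so $\ell\le\log n$. At most $C\sqrt n$ sites lie within distance $n^{1/(2N)}$ of a given site. Hence
$$\bar\rho\le Cn^{-1/2}+\sup\{\rho_{\mathbf{ij}}:\|\mathbf i-\mathbf j\|>n^{1/(2N)}\}.$$
In case (i), $1/n\le\phi\le C_ph^p$ for all $p$. Thus $k=n^{o(1)}$, while $\bar\rho$ decays polynomially. In case (ii), $h^{-s}\le C\log n$. Thus $k\ell=o((\log n)^\nu)$, while $\bar\rho\le C(\log n)^{-\nu}$. In both cases (3.1) holds.

For the last claim it suffices to treat $1\le\nu<1+2b/s$. Apply Theorem 2 on cubes, with the uniform kernel and the second family in (3.9). Choose $h$ so that $k=(\log n)^{\nu'}$, where $\nu-1<\nu'<2b/s$. Then (H6) holds and $\Delta\to\infty$. □

The small ball condition in (i) holds for every Gaussian law with infinite-dimensional support in a separable Banach space. To see this, project onto $p$ continuous linear functionals with a nondegenerate joint law. For Wiener measure with the supremum norm and $x$ in the Cameron–Martin space, $\log(1/\phi_x(r))\asymp r^{-2}$ (Li and Shao, 2001). The critical exponent for $b=1$ is then $\nu=2$.

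* *Some applications*

  * *Application to fields of Gaussian curves:* Let $X_{\mathbf i}=\sum_{m\ge1}\sqrt{\lambda_m}\,G_{\mathbf i,m}e_m$ be a Karhunen–Loève expansion, and let $Y_{\mathbf i}$ be any measurable function of $(X_{\mathbf i},G_{\mathbf i,0})$. Suppose the fields $(G_{\mathbf i,m})_{\mathbf i}$, $m\ge0$, are independent, stationary and Gaussian, with correlation functions $r_m$. Then (H2) is automatic and $\rho_{\mathbf{ij}}=\sup_m|r_m(\mathbf i-\mathbf j)|$. Both the curves and the errors may have long memory, and the errors may be heteroscedastic and heavy-tailed. The mixing coefficient between $X_{\mathbf i}$ and $X_{\mathbf j}$ is at least $|r_1(\mathbf i-\mathbf j)|/(2\pi)$, as the signs of their first scores show. Logarithmic correlations are therefore outside every polynomial mixing condition.

  * *Application to confidence sets:* Under (H1)–(H6) and (3.1), the set
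  $$\Big\{t:\ |S(t)|\le\Phi^{-1}(1-\zeta/2)\Big(\sum_{\mathbf i\in\mathcal I}K_{\mathbf i}^2\psi^2(Y_{\mathbf i},t)\Big)^{1/2}\Big\}$$
  contains $\theta$ with probability tending to $1-\zeta$. Indeed, $S(\theta)/\sqrt{n\lambda\mu_2}$ is asymptotically standard normal by Lemmas 2 and 3. The sum of squares at $\theta$ has mean asymptotic to $n\lambda\mu_2$, and its variance is $O(k)$ by (3.6). No spatial correlation has to be estimated.

* *Some particular cases*

  * *The mixing case:* Take $Z_{\mathbf i}=\eta_{\mathbf i}$ and independent $G_{\mathbf i}$, so that $\Delta=0$. If $\mu_j/\phi\to\beta_j>0$, then $k\tau^2\to\lambda\beta_2/(\Gamma\beta_1)^2$. We obtain the theorem of ACL with their lower bound on $\phi$ replaced by $n\phi\to\infty$. Two conditions used in their proof are explicit here. One is the continuity of $\Lambda$, which identifies the limiting variance. The other is $\sum_{\mathbf i\in\mathbb Z^N}\|\mathbf i\|^{\delta_0}\varphi(\|\mathbf i\|)<\infty$ for some $\delta_0>aN$, which gives (H2) with $\gamma=\delta_0+N$. Their condition (2.5) is printed as a sum over the positive integers. For $N\ge2$ we cover only the lattice form that their proof uses.

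  * *The multivariate case:* Suppose $\phi\asymp h^p$ and $\rho_{\mathbf{ij}}\le C\|\mathbf i-\mathbf j\|^{-D}$ with $0<D<N$. Then (3.1) holds if $n^{1-D/N}h^p\log(1/h)\to0$. Up to the logarithm, this is the small-bandwidth side of the dichotomy recalled in Section 1. The logarithm is not needed in particular smooth models, so (3.1) is not necessary for every field. Theorem 2 shows that it is needed for general $F$. We make no claim that the exponent $1/3$ in (3.4) is optimal.

## 5. Appendix

We use the following known results.

**Lemma 4.**

*(i) (Ibragimov, 1962) For bounded complex random variables $U,V$,*
$$|\mathbb EUV-\mathbb EU\,\mathbb EV|\le16\,\alpha(\sigma(U),\sigma(V))\|U\|_\infty\|V\|_\infty .$$

*(ii) (Nelson, 1973; Janson, 1997, Chapter 5) Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^m$ whose cross-covariance matrix has operator norm at most $\rho\le1$. For Borel functions $f,g\ge0$, we have $\mathbb E[f(G)g(G')]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$, with norms taken in the standard Gaussian measure.*

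*(iii) (Petrov, 1975, Chapter V) If $V$ has characteristic function $f$, then for all $T>0$,*
$$\sup_y|\mathbb P(V\le y)-\Phi(y)|\le C\int_0^T|f(u)-e^{-u^2/2}|\,\frac{du}u+\frac CT .$$
*If $V$ is a standardized sum of independent variables with third-moment Lyapunov ratio $L_3$, then $|f(u)-e^{-u^2/2}|\le16L_3|u|^3e^{-u^2/3}$ for $|u|\le1/(4L_3)$. In that case the supremum above is at most $CL_3$.*

*(iv) (Müller, 2001) Let $g,g'$ be Gaussian vectors with standard marginals such that $\mathbb Eg'_jg'_l\le\mathbb Eg_jg_l$ for all $j,l$. Then $g'$ is smaller than $g$ in the supermodular order. In particular, $\mathbb E|\sum_jw_j(g'_j)|\le\mathbb E|\sum_jw_j(g_j)|$ for bounded nondecreasing functions $w_j$.*

**Proof: (Lemma 1)** Replace each $f_j$ by its conditional expectation given the first $m$ coordinates. This preserves the three bounds on $f_j$. As $m\to\infty$, the new functions converge to the old ones in $L^1$, and so do their products, since all factors are bounded by one. We may therefore assume that $G_j\in\mathbb R^m$ and that $R_{jl}=\mathbb E[G_jG_l^\top]$ has operator norm at most $\rho_{jl}$.

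Let
$$P_tf(z)=\mathbb Ef\big(e^{-t}z+\sqrt{1-e^{-2t}}\,G_1\big)$$
be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\sum_r(\partial_r^2-z_r\partial_r)$. For bounded $f$, the function $P_tf$ is smooth, and its spatial derivatives are bounded uniformly over $t\ge t_0>0$. In $L^2$ it tends to $f$ as $t\to0$, and to the mean of $f$ as $t\to\infty$.

*Step 1: interpolation.* Put $H(t)=\mathbb E\prod_jP_tf_j(G_j)$. We must bound $|H(0+)-H(\infty)|$. We have
$$H'(t)=\sum_j\mathbb E\Big[\mathcal LP_tf_j(G_j)\prod_{l\ne j}P_tf_l(G_l)\Big].$$
Apply Gaussian integration by parts to the first-order term of $\mathcal L$. This is valid for singular covariances too. The derivatives that fall on the $j$th factor cancel the second-order term, which leaves
$$H'(t)=-\sum_{j\ne l}\mathbb E\Big[\nabla P_tf_j(G_j)^\top R_{jl}\,\nabla P_tf_l(G_l)\prod_{r\ne j,l}P_tf_r(G_r)\Big].$$
The last product has modulus at most one. By Lemma 4(ii),
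$$|H'(t)|\le2\sum_{j<l}\rho_{jl}\,\|\nabla P_tf_j\|_{1+\rho_{jl}}\|\nabla P_tf_l\|_{1+\rho_{jl}},\tag{5.1}$$
where $\|\nabla f\|_q$ is the Gaussian $L^q$ norm of the Euclidean length of $\nabla f$.

*Step 2: an energy bound.* Let $1<q\le2$, and let $0\le g\le1$ have Gaussian mean $\bar g\le p$, where $0<p\le1$. We claim that
$$\int_0^\infty\|\nabla P_tg\|_q^2\,dt\le p^{2/q}\log(e/p).\tag{5.2}$$
The case $\bar g=0$ is trivial. Otherwise fix $\varepsilon>0$ and put $v=P_tg+\varepsilon$. Integration by parts gives
$$\frac d{dt}\mathbb Ev^q=-q(q-1)\,\mathbb E[v^{q-2}|\nabla v|^2].$$
Write $|\nabla v|^q=(v^{q-2}|\nabla v|^2)^{q/2}(v^q)^{(2-q)/2}$. Hölder's inequality yields
$$\|\nabla v\|_q^2\le\|v\|_q^{2-q}\,\mathbb E[v^{q-2}|\nabla v|^2]=-\frac1{2(q-1)}\frac d{dt}\|v\|_q^2 .$$
Integrate in $t$ and let $\varepsilon\to0$. Since $g^q\le g$,
$$\int_0^\infty\|\nabla P_tg\|_q^2\,dt\le\frac{\|g\|_q^2-\bar g^2}{2(q-1)}\le\bar g^{2/q}\,\frac{1-\bar g^{2(q-1)/q}}{2(q-1)}\le\bar g^{2/q}\log(1/\bar g).$$
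The function $p\mapsto p^{2/q}\log(e/p)$ is nondecreasing on $(0,1]$, because $2/q\ge1$. This proves (5.2).

*Step 3: conclusion.* Split the real and imaginary parts of $(1-f_j)/L$ into positive and negative parts. Each of the four pieces takes values in $[0,1]$ and has mean at most $p_j$. By (5.2) and Minkowski's inequality,
$$\Big(\int_0^\infty\|\nabla P_tf_j\|_q^2\,dt\Big)^{1/2}\le4L\,p_j^{1/q}\sqrt{\log(e/p_j)},$$
and the left side is zero if $p_j=0$. Integrate (5.1), and apply the Cauchy–Schwarz inequality in $t$ to each pair with $\rho_{jl}>0$. The lemma follows from
$$2\sqrt{\log(e/p_j)\log(e/p_l)}\le\log\frac{e^2}{p_jp_l}.\qquad\square$$

**Proof: (Lemma 2)** Define
$$m_{\mathbf{ij}}=\min\{\phi^{1+1/a},\|\mathbf i-\mathbf j\|^{-\gamma}\},\qquad\epsilon_1=\Big(1+\frac1a\Big)\Big(1-\frac N\gamma\Big)-1,\qquad\epsilon_2=\frac{1-\rho_0}{2a(1+\rho_0)}.$$
Both exponents are positive, the first because $\gamma>(a+1)N$. Splitting the sum at the distance where the two terms of the minimum agree, we get
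$$\sum_{\mathbf j\ne\mathbf i}m_{\mathbf{ij}}\le C\phi^{1+\epsilon_1}\qquad\text{for every }\mathbf i.\tag{5.3}$$
Let $\chi_{\mathbf i}=\mathbb E[e^{\mathrm iu\xi_{\mathbf i}}\mid\eta_{\mathbf i}]$. Then $|\chi_{\mathbf i}|\le1$ and $|1-\chi_{\mathbf i}|\le|u|p_{\mathbf i}$.

*Step 1: the Gaussian component.* Apply Lemma 1 conditionally on $\eta$, with $L=|u|$, and take expectations. Writing $w=p_{\mathbf i}p_{\mathbf j}$ and $s=1/(1+\rho_{\mathbf{ij}})\in[1/2,1]$ for each pair, we obtain
$$\Big|\mathbb Ee^{\mathrm iuU}-\mathbb E\prod_{\mathbf i\in\mathcal I}\chi_{\mathbf i}\Big|\le Cu^2\sum_{\mathbf i\ne\mathbf j}\rho_{\mathbf{ij}}\,\mathbb E[w^s\log(e^2/w)].\tag{5.4}$$

Put $\kappa_{\mathbf{ij}}=\phi+m_{\mathbf{ij}}/\phi$, so that $\phi\le\kappa_{\mathbf{ij}}\le2\phi^{1/a}$. By (H2) and Lemma 4(i), $\mathbb Ew\le C\phi\kappa_{\mathbf{ij}}$. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt w\le\phi$. Hölder's inequality therefore gives
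$$\mathbb Ew^s\le(\mathbb E\sqrt w)^{2-2s}(\mathbb Ew)^{2s-1}\le C\phi\,\kappa_{\mathbf{ij}}^{2s-1}.$$
The function $w^s\log(e^2/w)$ is nondecreasing on $[0,1]$. Treating $w\le\phi^2$ and $w>\phi^2$ separately shows that it is at most $4\ell(\phi^{2s}+w^s)$. Hence
$$\mathbb E[w^s\log(e^2/w)]\le C\ell\phi\,\kappa_{\mathbf{ij}}^{2s-1},\qquad 2s-1=\frac{1-\rho_{\mathbf{ij}}}{1+\rho_{\mathbf{ij}}}.$$

Call a pair near if $\|\mathbf i-\mathbf j\|\le\phi^{-\epsilon_2/N}$. There are at most $Cn\phi^{-\epsilon_2}$ near pairs, and each has $\kappa_{\mathbf{ij}}^{2s-1}\le2\phi^{2\epsilon_2}$. For every other pair, (H3) gives $\rho_{\mathbf{ij}}\le C/\ell$, and so
$$\kappa_{\mathbf{ij}}^{2s-1}\le\kappa_{\mathbf{ij}}\,\phi^{-2\rho_{\mathbf{ij}}}\le C\kappa_{\mathbf{ij}}.$$
By (5.3), the right side of (5.4) is thus at most
$$Cu^2\ell\phi\,\big(n\phi^{\epsilon_2}+n\phi^{\epsilon_1}+n^2\phi\bar\rho\big)\le Cu^2k\delta,\qquad\text{with }\epsilon=\tfrac12\min(\epsilon_1,\epsilon_2).$$

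*Step 2: the mixing component.* Order $\mathcal I$ in any way, and write $\operatorname{cov}(V,V')=\mathbb EVV'-\mathbb EV\,\mathbb EV'$. Telescoping gives
$$\Big|\mathbb E\prod_{\mathbf i}\chi_{\mathbf i}-\prod_{\mathbf i}\mathbb E\chi_{\mathbf i}\Big|\le\sum_{\mathbf i}\Big|\operatorname{cov}\Big(\chi_{\mathbf i}-1,\ \prod_{\mathbf j<\mathbf i}\chi_{\mathbf j}-1\Big)\Big|.$$
For fixed $\mathbf i$, list its predecessors by nondecreasing distance from $\mathbf i$. Then
$$\prod_{\mathbf j<\mathbf i}\chi_{\mathbf j}-1=\sum_{\mathbf j<\mathbf i}(\chi_{\mathbf j}-1)\Pi_{\mathbf j},$$
where $\Pi_{\mathbf j}$ is the product over the sites that follow $\mathbf j$ in this list.

The term indexed by $\mathbf j$ has modulus at most $|u|p_{\mathbf j}$. It involves only sites at distance at least $\|\mathbf i-\mathbf j\|$ from $\mathbf i$. Its covariance with $\chi_{\mathbf i}-1$ is therefore bounded in modulus both by $u^2(\mathbb E[p_{\mathbf i}p_{\mathbf j}]+\phi^2)$ and by $16u^2\varphi(\|\mathbf i-\mathbf j\|)$, and hence by $Cu^2m_{\mathbf{ij}}$. By (5.3), the total is at most $Cu^2k\phi^{\epsilon_1}$. With Step 1, this proves the first bound in (3.6).

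*Step 3: consequences.* Divide that bound by $u^2$ and let $u\to0$. This gives $|\operatorname{Var}U-n\operatorname{Var}\xi_{\mathbf i}|\le Ck\delta$, which proves the second bound in (3.6).

If $\operatorname{Var}\xi_{\mathbf i}\ge c\phi$, a sum of $n$ independent copies of $\xi_{\mathbf i}$ has $L_3\le Ck^{-1/2}$. By (3.6) and Lemma 4(iii), the left side of (3.7) is at most $C(\delta T^2+k^{-1/2}+1/T)$ for $0<T\le c\sqrt k$. Take $T=\min(\delta^{-1/3},c\sqrt k)$. □

**Proof: (Lemma 3)** Since $c\phi\le\mu_2\le\mu_1\le\phi$, we have $\tau\asymp k^{-1/2}$ and $h^b=o(\tau)$. For fixed $y$, conditioning on $X_{\mathbf i}$ and using (H5) gives
$$\mathbb E\xi_{\mathbf i}=\mu_1\Gamma\tau\,(y+o(1)),\qquad\mathbb E\xi_{\mathbf i}^2=\mu_2(\lambda+o(1)).$$
Also $\sqrt n\,\mu_1\Gamma\tau=\sqrt{\lambda\mu_2}$. These relations prove the first two claims.

Under (3.3), $|y|\tau\to0$ uniformly over $|y|\le\omega^{-1/3}$. In that range,
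$$\mathbb E\xi_{\mathbf i}=\mu_1\Gamma\tau\,\big(y+O(h^b/\tau+y^2\tau)\big),\qquad\operatorname{Var}\xi_{\mathbf i}=\lambda\mu_2\big(1+O(h^b+|y|\tau)\big).$$
Each of $\tau$, $h^b$ and $h^b/\tau$ is $O(\omega)$, and the remaining claims follow. □

**Proof: (Theorem 2)**

*Step 1: the field.* Let $\eta_{\mathbf i}=(\eta'_{\mathbf i},\eta''_{\mathbf i})$ be i.i.d. and independent of $g$, with independent uniform and standard normal components. Let $Q$ be the quantile function of $d(x,\cdot)$ under $P_X$, and put $R(z)=Q(2\Phi(-|z|))$ for $z\ne0$. Use $\eta'_{\mathbf i}$ to draw $X_{\mathbf i}$ from the regular conditional law of $P_X$ given $d(x,\cdot)=R(g_{\mathbf i})$, and set
$$Y_{\mathbf i}=-\operatorname{sign}(g_{\mathbf i})\,|\eta''_{\mathbf i}|.$$
The sign and the modulus of $g_{\mathbf i}$ are independent, so $Z_{\mathbf i}$ has law $P_X\otimes\mathcal N(0,1)$. Completing $g_{\mathbf i}$ with independent normal coordinates puts the field in the form (2.2). Condition (H2) holds with $a=1$. Condition (H5) holds with $\theta=0$, $\Gamma=\mathbb E[Y\psi_0(Y)]>0$ and $\lambda=\mathbb E\psi_0^2(Y)$. Theorem 1 gives the sufficiency of (3.1).

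Put $A_{\mathbf i}=\psi_0(|\eta''_{\mathbf i}|)\ge0$ and $w(z)=\operatorname{sign}(z)K(R(z)/h)$, with $w(0)=0$. Let $\sigma_n^2=n\lambda\mu_2\asymp k$ and
$$T=\frac{S(0)}{\sigma_n}=\frac1{\sigma_n}\sum_{\mathbf i\in\mathcal I}A_{\mathbf i}\,w(g_{\mathbf i}).$$
The function $w$ is odd and nondecreasing. It vanishes on $(-z_0,z_0)$, where $2\Phi(-z_0)=\phi$. Since $z_0\sim\sqrt{2\ell}$,
$$J:=\mathbb E[g_{\mathbf i}w(g_{\mathbf i})]\ge z_0\mu_1\ge c\phi\sqrt\ell .\tag{5.5}$$

Suppose now that (3.2) holds but $\Delta\ge c_0>0$ along a subsequence, to which we restrict. We shall twice use the following consequence of Hölder's inequality: if $V$ is bounded in $L^2$ and tends to zero in probability, then $\mathbb E[VW]\to0$ for any standard normal variables $W$.

*Step 2: $\Delta$ is bounded.* By (2.1) and (3.2), $\mathbb P(S(y\tau)\ge0)\to\Phi(y)$ for all $y$. For $y>0$, the variable $S(y\tau)-S(0)$ is nonnegative, and its mean is $\sigma_n(y+o(1))$ by Lemma 3. Markov's inequality gives
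$$\limsup\mathbb P(T<-y^2)\le\Phi(-y)+1/y .$$
Since $T$ is symmetric, it is tight.

Let $W$ be the standardized sum of the $g_{\mathbf i}$, $\mathbf i\in\mathcal I$. We have $\mathbb E[w(g_{\mathbf i})g_{\mathbf j}]=J\,\mathbb E[g_{\mathbf i}g_{\mathbf j}]$. Hence, by (5.5),
$$\mathbb E[TW]=\sigma_n^{-1}\,\mathbb EA_{\mathbf i}\;J\sqrt{n+n^2\bar\rho}\ \ge\ c\sqrt\Delta .$$
By (3.6), $T/\sqrt\Delta$ is bounded in $L^2$. If $\Delta\to\infty$ along a further subsequence, tightness gives $T/\sqrt\Delta\to0$ in probability, which contradicts the last display. So $\Delta$ is bounded, and $T$ is bounded in $L^2$.

*Step 3: the limit of $\mathbb E|T|$.* Fix $y$. Since $\psi_0$ is Lipschitz, the summands of $S(y\tau)-S(0)$ are bounded by $C|y|\tau\mathbf 1\{X_{\mathbf i}\in B\}$. By (3.6), this difference has variance $O(\tau^2k)=O(1)$. Thus
$$S(y\tau)/\sigma_n=T+y+o_{\mathbb P}(1).$$
It follows that $T$ converges in law to a standard normal variable $\mathcal N$. As $T$ is bounded in $L^2$,
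$$\mathbb E|T|\to\mathbb E|\mathcal N|.\tag{5.6}$$

*Step 4: comparison with equal correlations.* By (3.8), for a small constant $c_1>0$, every $\rho_{\mathbf{ij}}$ with $\mathbf i\ne\mathbf j\in\mathcal I$ is at least $\rho_*=c_1/(k\ell)$. Take new independent standard normal variables $W'$ and $(\varepsilon_{\mathbf i})$, and put
$$g'_{\mathbf i}=\sqrt{\rho_*}\,W'+\sqrt{1-\rho_*}\,\varepsilon_{\mathbf i},\qquad T'=\frac1{\sigma_n}\sum_{\mathbf i\in\mathcal I}A_{\mathbf i}\,w(g'_{\mathbf i}).$$
Lemma 4(iv), applied conditionally on the $A_{\mathbf i}$, gives $\mathbb E|T|\ge\mathbb E|T'|$.

Let $v$ be either $w$ or $w^2$. Apply Lemma 1 to two distinct sites, with the functions $1-v^+$ and $1-v^-$. Since $\rho_*\ell\to0$, we get
$$\operatorname{Var}\big(\mathbb E[v(g'_{\mathbf i})\mid W']\big)=\operatorname{cov}\big(v(g'_{\mathbf i}),v(g'_{\mathbf j})\big)\le C\rho_*\ell\phi^2\le C\phi^2/k.\tag{5.7}$$

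Put $M=\mathbb E[T'\mid W']$. It is centered, and (5.7) with $v=w$ gives $\mathbb EM^2\le C$. By (5.5),
$$\mathbb E[MW']=\sigma_n^{-1}\,n\,\mathbb EA_{\mathbf i}\;J\sqrt{\rho_*}\ge c .$$
Along a subsequence, $M$ therefore converges in law to a variable $M_\infty$ that is not almost surely zero. Next, (5.7) with $v=w^2$ gives
$$\operatorname{Var}(T'\mid W')=\mu_2^{-1}\,\mathbb E[w^2(g'_{\mathbf i})\mid W']-M^2/n\longrightarrow1\quad\text{in probability}.$$

Given $W'$, the summands of $T'$ are independent and bounded by $1/\sigma_n\to0$. Lemma 4(iii), applied conditionally, shows that $T'$ converges in law to $\mathcal N+M_\infty$, with $\mathcal N$ independent of $M_\infty$. Since $\mathbb E|\mathcal N+y|>\mathbb E|\mathcal N|$ for every $y\ne0$,
$$\liminf\mathbb E|T|\ge\liminf\mathbb E|T'|\ge\mathbb E|\mathcal N+M_\infty|>\mathbb E|\mathcal N| .$$
This contradicts (5.6). Hence (3.2) implies (3.1). □
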